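# Convergence of Convex Message Passing with Many Labels: A Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Voráček and Werner proved that, with finitely many labels, max-sum diffusion and max-marginal averaging converge to a fixed point and stop within $O(1/\varepsilon)$ iterations. Their constant depends on the number of labels. We determine when this dependence can be removed.

Fix a connected decomposition, allow arbitrary subproblem weights bounded by one, and average all max-marginals of one variable at a time, in cyclic order. We associate a spectral radius $\rho$ with the decomposition. The worst-case number of sweeps over all label sets is $\Theta(\log(1/\varepsilon))$ if $\rho<1$, and infinite for small $\varepsilon$ if $\rho>1$. If $\rho=1$ it is $\Theta(1/\varepsilon)$, except on rings, where it lies between $\Omega(\varepsilon^{-4/3})$ and $O(\varepsilon^{-2})$.

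For continuous weights on compact metric label spaces, the messages always converge if $\rho\le1$. If $\rho>1$ they can cycle, even for concave piecewise-affine weights. With continuous labels, max-sum diffusion can cycle on every connected graph that properly contains a cycle, and on a tree with ten nodes.

## 1. Introduction

Convex message passing minimizes a dual bound on the MAP inference problem by block-coordinate descent. Two basic examples are max-sum diffusion (Werner, 2007) and max-marginal averaging (Kolmogorov, 2006; Johnson et al., 2007). Such methods and relaxations are also used with continuous labels (Peng et al., 2011; Wald & Globerson, 2014), and large finite label sets often come from discretization.

Voráček & Werner (2024) settled the convergence of both methods for finite label sets. They sort all reparameterized weights and sum them with geometrically growing coefficients. This energy decreases in proportion to the step length, which gives convergence and the bound $O(1/\varepsilon)$. However, the constant grows exponentially with the number of weights, even on a fixed graph, and the energy is undefined for a continuum of labels. They ask whether their large constant reflects the method or the proof. We study its dependence on the labels.

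The closest earlier result for infinite label sets comes from approximation theory. For two subproblems with opposite weights, max-marginal averaging is the levelling algorithm of Diliberto & Straus (1951). Aumann (1959) proved that its iterates converge for continuous functions on a rectangle. With more variables it can miss the optimal value (see Asgarova & Ismailov, 2016), which does not say whether the iterates converge.

### 1.1. Contributions

Our *first contribution* (§2) classifies all connected decompositions by the spectral radius $\rho$ of an explicit matrix. For cyclic averaging of all max-marginals of a variable, and weights bounded by one, we obtain the following.

| Decomposition | Sweeps, worst case over label sets | Compact labels, continuous weights |
|---|---|---|
| $\rho<1$ | $\Theta(\log(1/\varepsilon))$ | converges |
| $\rho=1$, not a ring | $\Theta(1/\varepsilon)$ | converges |
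| ring (always $\rho=1$) | $\Omega(\varepsilon^{-4/3})$ and $O(\varepsilon^{-2})$ | converges |
| $\rho>1$ | infinite for small $\varepsilon$ | can cycle |

So the bound $O(1/\varepsilon)$ can be made independent of the labels exactly when $\rho\le1$ and the decomposition is not a ring. The last row also holds for the pairwise updates analyzed by Voráček and Werner, and §3 draws the consequences for their algorithms. The lower bounds allow any function of a subproblem's variables as its weight. For the decomposition into nodes and edges, this is just a pairwise model.

Spectral conditions of this kind are known for asynchronous linear iterations (Chazan & Miranker, 1969) and as sufficient conditions for sum-product (Mooij & Kappen, 2007). Our upper bound for $\rho<1$ is the same standard contraction argument. For $\rho=1$ we trace maximizers backwards in time, an idea going back to Diliberto and Straus, and choose among them at random, as in tug-of-war games (Peres et al., 2009). Our use of equicontinuity follows Aumann.

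Our *second contribution* (§4) connects the two halves of Voráček and Werner's paper. With real labels, max-marginal averaging contains as a special case the mid-point rule, which they showed can cycle.

## 2. Averaging over Arbitrary Label Sets

A *decomposition* consists of variables $1,\dots,n$ and a finite set $S$ of subproblems with non-empty scopes $V_s\subseteq[n]$. Let $S_i=\{s: i\in V_s\}$ and $d_i=|S_i|$.

**Assumption 2.1.** We have $n\ge2$, the hypergraph of scopes is connected, and $d_i\ge2$ for all $i$.

We assume this throughout. Components can be treated separately, and a variable with $d_i=1$ can be maximized out.

The label set $L$ is a compact metric space, possibly finite. The weights $\theta_s:L^{V_s}\to\mathbb R$ are continuous. Messages are continuous functions $\delta_{si}:L\to\mathbb R$ with $\sum_{s\in S_i}\delta_{si}=0$. Put
$$
\delta_s(x)=\sum_{i\in V_s}\delta_{si}(x_i),\qquad \theta^\delta_s=\theta_s+\delta_s,\qquad F_{si}(z)=\max_{x:\,x_i=z}\theta_s^\delta(x).
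$$

An *averaging rule* assigns to each variable a doubly stochastic matrix $A_i$, indexed by $S_i$, whose powers tend to the matrix with all entries $1/d_i$. A *visit* to $i$ performs, for all $z\in L$,
$$
(\delta_{si}(z))_{s\in S_i}\leftarrow(\delta_{si}(z))_{s\in S_i}+(A_i-\mathrm{Id})\,(F_{si}(z))_{s\in S_i}.\tag{1}
$$
A *sweep* visits $1,\dots,n$ in turn. Averaging pairs along the edges of a connected graph on $S_i$ is one such rule. *Full averaging* has all entries of $A_i$ equal to $1/d_i$. In terms of $f_{si}=F_{si}-\delta_{si}$, which does not depend on the messages at $i$, it reads
$$
\delta_{si}\leftarrow\frac1{d_i}\sum_{t\in S_i}f_{ti}-f_{si}.\tag{2}
$$

The algorithm stops after the first sweep that changes every message by less than $\varepsilon$ in the sup norm. Let $T_m(\varepsilon)$ be the supremum of the number of sweeps over $|L|\le m$ and $|\theta_s|\le1$, starting from $\delta=0$. Let $T=\sup_mT_m$. Other initial messages can be absorbed into the weights. Implicit constants may depend on the decomposition and the rule, but never on $L$.

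**Example 2.2.** Let $n=3$, $L=[-1,1]$ and $\ell_i(x)=\sum_{j>i}x_j-\sum_{j<i}x_j$. Take two subproblems on all three variables, with the same concave weight
$$
\theta(x)=-\max_{i}\big\{4|x_i|+|\ell_i(x)-x_i|\big\}.
$$
Then
$$
\max_{x:\,x_i=z}\big(\theta(x)\pm\ell_i(x)\big)=-4|z|\pm z .
$$
The $i$th term of $\theta$ gives "$\le$". For equality, take $x_j=z/2$ for $j>i$ and $x_j=-z/2$ for $j<i$. The $i$th term is then $4|z|$, and the others are at most $2|z|+\|x\|_1=4|z|$.

Start from $\delta_{1i}(z)=z=-\delta_{2i}(z)$. By (2), each visit reverses the sign of the messages at the visited variable. The run has period two.

The following matrix tells us on which decompositions such behaviour is possible.

**Definition 2.3.** Let $I=\{(s,i): i\in V_s,\ |V_s|\ge2\}$. For $s,t\in S_i$, put $\beta_i(s,s)=1-1/d_i$ and $\beta_i(s,t)=1/d_i$ if $t\ne s$. The *gain matrix* $\Gamma\in\mathbb R^{I\times I}$ has entries
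$$
\Gamma_{si,tj}=\beta_i(s,t)\quad\text{if } t\in S_i,\ j\in V_t\setminus\{i\},
$$
and zero otherwise. Its spectral radius is denoted by $\rho$.

By connectivity $\Gamma$ is irreducible, so it has a Perron vector $v>0$. With $w_{ti}=\sum_{j\in V_t\setminus\{i\}}v_{tj}$,
$$
\sum_{t\in S_i}\beta_i(s,t)\,w_{ti}=\rho\,v_{si}.\tag{3}
$$

Suppose all scopes have size at most two, and each variable lies in at most two scopes of size two. These scopes then form a path or a cycle, possibly of length two. In the second case we call the decomposition a *ring*. On a ring all row sums of $\Gamma$ are one, so $\rho=1$ and we take $v\equiv1$. On a path they are at most one and some are smaller, so $\rho<1$.

### 2.1. Convergence Analysis

This subsection concerns full averaging with $\rho\le1$ and $|\theta_s|\le1$. All its bounds hold for every compact $L$. Let $\|\delta\|=\max_{(s,i)\in I}\|\delta_{si}\|_\infty/v_{si}$. Let $D_k$ be the size, in this seminorm, of the change made by sweep $k$.

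**Lemma 2.4.** *A sweep is $\rho$-Lipschitz in $\|\cdot\|$. Throughout the run, $-2|S|\le\theta^\delta_s\le1$.*

*Proof.* A perturbation of size $\gamma$ changes $f_{ti}$ by at most $w_{ti}\gamma$. By (2) and (3), it changes the updated $\delta_{si}$ by at most $\rho v_{si}\gamma$. Apply this to each visit in turn.

The second claim follows as in Voráček & Werner (2024, Lemma 3.4). Averaging never increases the largest weight, and $\sum_s\theta_s^\delta=\sum_s\theta_s\ge-|S|$. ∎

Thus $D_1=O(1)$ and $D_{k+1}\le\rho D_k$. By (2), sweep $k+1$ changes every message, including those outside $I$, by $O(D_k)$. For $\rho<1$ this gives $T(\varepsilon)=O(\log(1/\varepsilon))$.

Now let $\rho=1$. Fix $k$ with $D=D_k>0$. We will show that if steps of size almost $D$ persisted, their causes would lead back to weights larger than Lemma 2.4 allows.

Number the visits consecutively. An *event* $e=(\tau,z,s,\sigma)$ consists of a visit $\tau$ to a variable $i$ in sweep $k$ or later, a label $z$, a subproblem $s$ with $(s,i)\in I$, and a sign $\sigma$. We attach three quantities to it:

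- Its *type* is $(s,i,\sigma)$.
- Its *level* $\lambda(e)$ is the common value of the $F_{ti}(z)$ just after the visit.
- Its *speed* $Z(e)\in[-D,D]$ is $\sigma/v_{si}$ times the change of $\delta_{si}(z)$ in the visit.

We write $\zeta(e)=D-Z(e)$.

An event in sweep $k+1$ or later has *children*. Put $\sigma_s=-\sigma$, and $\sigma_t=\sigma$ for the other $t\in S_i$. Choose a maximizer $y^t$ for $F_{ti}(z)$, taken just before visit $\tau$ if $\sigma_t=+1$, and just after visit $\tau-n$ if $\sigma_t=-1$. For $j\in V_t\setminus\{i\}$, let $\tau_j\in(\tau-n,\tau)$ be the visit to $j$. The children are
$$
e_{tj}=(\tau_j,\;y^t_j,\;t,\;\sigma_t).
$$
The *jump* $J(e,e_{tj})\ge0$ is $\lambda(e_{tj})$ minus the value of $\theta_t^\delta(y^t)$ just after visit $\tau_j$.

Let $e'$ be a random child, equal to $e_{tj}$ with probability $\beta_i(s,t)v_{tj}/v_{si}$. These probabilities sum to one by (3). Put $\chi(e)=\mathbb E|Z(e')-Z(e)|$.

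**Lemma 2.5.** *We have $\mathbb E\zeta(e')\le\zeta(e)$, and hence $\chi(e)\le2\zeta(e)$. Every child $e'$ satisfies*
$$
\lambda(e')=\lambda(e)+c\,Z(e)+J(e,e')+O(\chi(e)),\tag{4}
$$
*where $c$ depends only on the two types and changes sign when both signs are reversed. On a ring, $c$ is the sign of $e'$.*

*Proof.* Let $\lambda^-$ be the common value of the $F_{ti}(z)$ just after visit $\tau-n$. Let $\lambda^-+\mu_t$ be their values just before visit $\tau$, and let $\bar\mu$ be the mean of the $\mu_t$. Then
$$
\lambda(e)=\lambda^-+\bar\mu,\qquad v_{si}Z(e)=\sigma(\bar\mu-\mu_s)=\sum_t\beta_i(s,t)\sigma_t\mu_t .
$$
Between these two moments, $\theta^\delta_t(y^t)$ changes by $g_t=\sigma_t\sum_jv_{tj}Z(e_{tj})$. A final maximizer gains at least as much as the maximum does, and an initial maximizer gains at most as much. So $\sigma_t(g_t-\mu_t)\ge0$. Moreover,
$$
\sum_t\beta_i(s,t)\,\sigma_t(g_t-\mu_t)=v_{si}\big(\mathbb EZ(e')-Z(e)\big).
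$$
This proves the first claim and shows that $g_t-\mu_t=O(\chi(e))$.

Each child has probability bounded below, so $Z(e_{tj})=Z(e)+O(\chi(e))$. Therefore
$$
\mu_t=\sigma_tw_{ti}Z(e)+O(\chi(e)).\tag{5}
$$
Just after visit $\tau-n$, the value of $y^t$ is either $\lambda^-$ or $\lambda^-+\mu_t-g_t$. Adding its changes up to visit $\tau_j$ gives (4) with
$$
c=\sigma_t\sum_{l\in V_t\setminus\{i\}:\ \tau_l\le\tau_j}v_{tl}\;-\;\frac1{d_i}\sum_{t'\in S_i}\sigma_{t'}w_{t'i}.
$$
On a ring the first sum is one and the second is zero. ∎

Take an event $e_0$ in sweep $k+N+1$ with speed $D_{k+N+1}$, and choose random children $e_1,\dots,e_N$ successively. Each step goes back fewer than $n$ visits, so $e_0,\dots,e_{N-1}$ lie in sweep $k+2$ or later. The types form a finite Markov chain with fixed transition probabilities. The sequence $\zeta_r=\zeta(e_r)$ is a supermartingale in $[0,2D]$.

**Proposition 2.6.** *If $\rho=1$ and the decomposition is not a ring, the algorithm stops within $O(1/\varepsilon)$ sweeps.*

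*Proof.* We first find a type that forces a jump. Let $e$ lie in sweep $k+2$ or later, and write $\zeta=\zeta(e)$. Every child $e'$ has $\zeta(e')=O(\zeta)$.

Consider a child $e_{tj}$ with sign $-1$ and jump $J$. By (5) applied to this child, $F_{tj}(y_j^t)$ rose by $w_{tj}D-O(\zeta)$ between the visits $\tau_j-n$ and $\tau_j$. The value of $y^t$ started no higher than this maximum and ended $J$ below it. So it rose by at least $w_{tj}D-J-O(\zeta)$. Each $l\in V_t\setminus\{j\}$ contributes at most $v_{tl}D$ to this rise. Consequently,
$$
\text{the last change of }\delta_{tl}(y^t_l)\text{ before }\tau_j\text{ was at least }v_{tl}D-J-O(\zeta).\tag{6}
$$
The decomposition is neither a path nor a ring, so one of two cases occurs.

*Case A: some $|V_s|\ge3$.* Let $e$ have type $(s,i,+1)$, and take $l,j\in V_s\setminus\{i\}$ with $\tau_l<\tau_j$. The change of $\delta_{sl}(y_l^s)$ at $\tau_l$ is $-v_{sl}D+O(\zeta)$. Then (6) gives $J(e,e_{sj})\ge2v_{sl}D-O(\zeta)$.

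*Case B: some $i$ lies in three non-unary subproblems $s,t,t'$.* Let $e$ have type $(s,i,-1)$. Take one child through $t$ and one through $t'$, with jumps $J,J'$. By (6), visit $\tau-n$ increased $\delta_{ti}(z)+\delta_{t'i}(z)$ by at least
$$
(v_{ti}+v_{t'i})D-J-J'-O(\zeta).
$$
By (2) and (3), this increase is at most
$$
D\Big[\big(1-\tfrac2{d_i}\big)(w_{ti}+w_{t'i})+\tfrac2{d_i}\sum_{t''\ne t,t'}w_{t''i}\Big]
=D\Big[v_{ti}+v_{t'i}-\tfrac2{d_i}(w_{ti}+w_{t'i})\Big].
$$
Hence $J+J'\ge\Omega(D)-O(\zeta)$.

In both cases the chain of types is irreducible. Its projection to $I$ is irreducible and it commutes with sign reversal, so it suffices to find a closed walk in $I$ that reverses the sign. In Case A, go through three variables of $V_s$. In Case B, the walk $(s,i)\to(t,j)\to(t,i)$ reverses the sign, and three such walks lead from $s$ through $t$ and $t'$ back to $s$.

The stationary distribution is therefore invariant under sign reversal, and $c$ has stationary mean zero. For large $N$, the expected sum of the $c$'s is $o(N)$, while the type that forces a jump occurs $\Omega(N)$ times in expectation. Summing (4) and using Lemma 2.4,
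$$
O(1)\ge\mathbb E\big[\lambda(e_N)-\lambda(e_0)\big]\ge\Omega(ND)-O(N\zeta_0).
$$
For $N=\lceil C/D\rceil$ with $C$ large, this forces $\zeta_0=\Omega(D)$. So $D_k$ shrinks by a constant factor within $O(1/D_k)$ sweeps. Summing a geometric series finishes the proof. ∎

On a ring, the events follow a walk that we will need twice. Unroll the ring, so that position $p\in\mathbb Z$ carries variable $i(p)$, and write $d(p)=d_{i(p)}$. The *ring walk* keeps its direction with probability $1/d(p)$ and reverses it otherwise. With a suitable orientation, the sign $\sigma$ of an event is the direction of arrival.

Choose numbers $x_p$ with $x_{p+1}-x_p=(d(p)+d(p+1))/2-1$, and set
$$
X=x_p-\sigma\,(d(p)-2)/2.\tag{7}
$$
In one step, $X$ changes by $\sigma(d(p)-1)$ with probability $1/d(p)$, and by $-\sigma$ otherwise. So $X$ is a martingale with bounded increments and conditional variances at least one. By periodicity, $X=\alpha p+O(1)$ for some $\alpha>0$.

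**Proposition 2.7.** *On a ring, the algorithm stops within $O(\varepsilon^{-2})$ sweeps.*

*Proof.* Since $\zeta_r$ is a supermartingale in $[0,2D]$,
$$
\sum_{r<N}\mathbb E(\zeta_{r+1}-\zeta_r)^2=\mathbb E\zeta_N^2-\zeta_0^2+2\sum_{r<N}\mathbb E\big[\zeta_r(\zeta_r-\zeta_{r+1})\big]\le6D\zeta_0 .
$$
So $Q=\sum_{r<N}\big(|\zeta_{r+1}-\zeta_r|+\chi(e_r)\big)$ has mean $O(\sqrt{ND\zeta_0})$.

By (4) and Lemma 2.4, $\sum_{r<N}(p_{r+1}-p_r)(D-\zeta_r)\le O(1+Q)$. Substitute $\alpha p_r=X_r+O(1)$ and sum the bounded part by parts. This gives
$$
D\,(X_N-X_0)^+\le\Big|\sum_{r<N}\zeta_r(X_{r+1}-X_r)\Big|+O(1+Q).
$$
The sum on the right is a martingale with second moment $O(ND\zeta_0)$. The variable $X_N-X_0$ has mean zero, second moment at least $N$ and fourth moment $O(N^2)$. By Hölder's inequality, $\mathbb E(X_N-X_0)^+=\Omega(\sqrt N)$. Hence
$$
\Omega(D\sqrt N)\le O(1)+O(\sqrt{ND\zeta_0}).
$$
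For $N=\lceil C/D^2\rceil$ with $C$ large, we get $\zeta_0=\Omega(D)$ and conclude as before. ∎

**Proposition 2.8.** *If $\rho\le1$, the messages converge uniformly to a fixed point.*

*Proof.* Let $\delta^{(k)}$ be the messages after sweep $k$. We have shown that $D_k\to0$. Each $f_{si}$ inherits the modulus of continuity of $\theta_s$. By (2), the messages are equicontinuous and have bounded oscillation.

Let $W$ be the finite-dimensional space of constant messages that leave all weights unchanged. Adding an element of $W$ commutes with a sweep. Since $\theta^\delta$ is bounded, there are $c^{(k)}\in W$ such that $\delta^{(k)}-c^{(k)}$ is bounded. By the Arzelà–Ascoli theorem this sequence has a uniform limit point $\delta^*$, which is fixed because $D_k\to0$.

So for every $\gamma>0$, some $\delta^{(k)}$ is within $\gamma$, in $\|\cdot\|$, of the fixed point $\delta^*+c^{(k)}$. By Lemma 2.4 all later iterates stay that close to it. The messages in $I$ therefore form a Cauchy sequence, and by (2) so do the others. The limit is fixed by continuity. ∎

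### 2.2. Lower Bounds

We first prescribe the maximizers, which makes the dynamics linear, and then find weights that enforce them.

A *pointer* $P_{si}$ maps each label $z$ to a labeling of $V_s$ with $i$th coordinate $z$. A *frozen run* $(\delta^\tau)_{\tau\ge0}$, indexed by visits, is generated by (1) with $F_{si}(z)$ replaced by $\delta_s(P_{si}z)$.

**Lemma 2.9.** *Consider a bounded frozen run and a bounded function $H$ of the labels. Suppose that for every $x=P_{si}z$, every $j\in V_s\setminus\{i\}$ and every $\tau$,*
$$
H(x_j)-H(z)\ge\delta^\tau_s(x)-\delta^\tau_s(P_{sj}x_j).\tag{8}
$$
*Then the frozen run is the true run from $\delta^0$ for the weights*
$$
\theta_s(x)=\min_{i\in V_s}\ \inf_\tau\big[H(x_i)+\delta_s^\tau(P_{si}x_i)-\delta^\tau_s(x)\big].\tag{9}
$$

*Proof.* If $x_i=z$, then (9) gives $\theta_s(x)+\delta_s^\tau(x)\le H(z)+\delta^\tau_s(P_{si}z)$. By (8), $\theta_s(P_{si}z)=H(z)$, so equality holds at $x=P_{si}z$. Thus $F_{si}(z)=H(z)+\delta_s^\tau(P_{si}z)$ at all times. The term $H(z)$ does not depend on $s$ and cancels in (1). ∎

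Next we construct periodic frozen runs. For complex $\omega$ with $|\omega|=1$, let
$$
B_i(\omega)=\sum_{k\ge0}\omega^{-k}A_i^k(A_i-\mathrm{Id}).
$$
The series converges geometrically and its columns sum to zero. Define $\Gamma(\omega)$ like $\Gamma$, replacing $\beta_i(s,t)$ by $B_i(\omega)_{st}$ for $t\ne s$ and by $-B_i(\omega)_{ss}$ for $t=s$. This matrix is continuous in $\omega$, and $\Gamma(1)=\Gamma$ by telescoping. For full averaging, $\Gamma(\omega)=\Gamma$ for every $\omega$.

**Lemma 2.10.** *Let $\Gamma(\omega)y=\kappa y$ with $\kappa\ne0$. Take labels in $\mathbb C^S$, with unit vectors $\mathbf e_t$, and put $\pi_t(z)=\sum_{t'\ne t}z_{t'}-z_t$. Define pointers by*
$$
(P_{ti}z)_j=\begin{cases}\kappa^{-1}\pi_t(z)\,\mathbf e_t,&j<i,\\ \omega\kappa^{-1}\pi_t(z)\,\mathbf e_t,&j>i,\end{cases}
$$
*and let $h_{ti}(z)=\kappa^{-1}\pi_t(z)\sum_{j\in V_t\setminus\{i\}}y_{tj}$. There is a frozen run whose messages after sweep $k\ge0$ are*
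$$
\delta_{si}(z)=\operatorname{Re}\Big(\omega^k\sum_{t\in S_i}B_i(\omega)_{st}\,h_{ti}(z)\Big).
$$
*For $(s,i)\in I$ and $\xi\in\mathbb C$, they satisfy*
$$
\delta_{si}(\xi\mathbf e_s)=\operatorname{Re}(\omega^k\xi\,y_{si}).\tag{10}
$$

*Proof.* Since $\pi_t(\mathbf e_s)$ is $-1$ for $t=s$ and $+1$ otherwise, (10) follows from the eigenvalue equation.

When sweep $k$ visits $i$, the variables $j<i$ carry the factor $\omega^k$ and the variables $j>i$ carry $\omega^{k-1}$. By (10),
$$
\sum_{j\in V_t\setminus\{i\}}\delta_{tj}\big((P_{ti}z)_j\big)=\operatorname{Re}\big(\omega^kh_{ti}(z)\big).
$$
The frozen update now reduces to the identity $B_i(\omega)=\omega^{-1}A_iB_i(\omega)+A_i-\mathrm{Id}$. ∎

**Proposition 2.11.** *Let $\rho>1$, with any averaging rule. There are a polytope $L$ and concave piecewise-affine weights for which the run is periodic and not constant. Moreover, $T_m(\varepsilon_0)=\Omega(m)$ for some $\varepsilon_0>0$.*

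*Proof.* Let $|\cdot|_1$ be the $\ell_1$ norm of the real and imaginary parts. Take $\omega=\exp(2\pi\sqrt{-1}/q)$ with $q$ a large integer. By continuity, $\Gamma(\omega)$ has an eigenvalue $\kappa$ so close to $\rho$ that
$$
r=\max\{|\kappa^{-1}|_1,\ |\omega\kappa^{-1}|_1\}<1.
$$
Apply Lemma 2.10 with an eigenvector $y\neq0$. Then $|(P_{ti}z)_j|_1\le r|z|_1$ for $j\ne i$, so we may restrict the labels to $L=\{z:|z|_1\le1\}$.

The messages are real-linear and periodic in time, so the right side of (8) is $O(|z|_1)$. For $H(z)=-C|z|_1$, the left side is at least $C(1-r)|z|_1$. Hence (8) holds for large $C$. The weights (9) are minima of finitely many concave piecewise-affine functions. Absorbing $\delta^0$ and rescaling preserves this form. By (10), every sweep changes a message at some label $\mathbf e_s$ or $\sqrt{-1}\,\mathbf e_s$ by at least a fixed positive amount.

For the finite version, keep only $0$ and the labels reached from these ones in at most $N$ pointer steps. There are $O(N)$ of them, because after $\ell$ steps a label has the form $\pm\xi\omega^a\kappa^{-\ell}\mathbf e_t$ with $\xi\in\{1,\sqrt{-1}\}$.

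A missing coordinate of a maximizer has norm at most $r^N$ and can be replaced by $0$. So along the periodic run, restricting the labels changes the max-marginals by $O(r^N)$. A visit is Lipschitz with a constant independent of $N$. After $\tau$ visits the two runs therefore differ by at most $C_1^\tau r^N$, for a constant $C_1$. The steps stay bounded below for $\Omega(N)$ sweeps. ∎

Composing the weights with a continuous surjection $[0,1]\to L$ gives a cycling instance with labels in $[0,1]$ and continuous weights.

**Proposition 2.12.** *For full averaging, $T(\varepsilon)=\Omega(\log(1/\varepsilon))$ if $\rho<1$, and $T(\varepsilon)=\Omega(1/\varepsilon)$ if $\rho=1$.*

*Proof.* Use Lemma 2.10 with $\omega=-1$, $\kappa=\rho$ and $y=v$. Take labels $(\ell,z)$ with $0\le\ell\le N$ and $z\in\{\pm\rho^{-\ell}\mathbf e_t\}$, and one more label $*$. Pointers act on $z$ as before and increase $\ell$ by one. Layer $N$ and $*$ point to $*$. Initialize the messages as in Lemma 2.10, and by zero at $*$.

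By (3), initially $\|\delta\|\le\rho^{-N}$, and frozen updates preserve this bound. So (8) holds with $H(\ell,z)=C\ell\rho^{-N}$, counting $*$ as layer $N+1$. The weights are $O(N\rho^{-N})$.

By induction on the visits, layer $\ell$ follows the periodic run for $N-\ell$ visits. By (10), the first $\lfloor N/n\rfloor$ sweeps make steps of size $\Omega(1)$. After rescaling, $T(c\rho^N/N)\ge\lfloor N/n\rfloor$ for a constant $c>0$. ∎

On a ring, two labels can point to each other without any increase in $H$. This lets a signal spend a long time in each layer.

**Proposition 2.13.** *For full averaging on a ring, $T(\varepsilon)=\Omega(\varepsilon^{-4/3})$.*

*Proof.* We give each variable its own finite label set. Lemma 2.9 is unaffected, and duplicating labels afterwards makes the sets equal in size without changing the run.

*Labels.* Let $s(p)$ be the subproblem joining positions $p$ and $p+1$ of the unrolled ring. Let $M$ be a large multiple of $n$. For $0\le\ell<M^2$ and $|p|<M$, give variable $i(p)$ a label $(\ell,p)$. It points to $(\ell,p+1)$ through $s(p)$, and to $(\ell,p-1)$ through $s(p-1)$. Every variable also has a label $*$, with zero messages and pointers to $*$. We read $(\ell,\pm M)$ as $(\ell+1,0)$, and $(M^2,0)$ as $*$.

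Put $a_{\ell,p}=\delta_{s(p-1),i(p)}(\ell,p)$ and $b_{\ell,p}=-\delta_{s(p),i(p)}(\ell,p)$. Omitting $\ell$, the frozen update is
$$
a_p\leftarrow b_{p-1}+u_p,\qquad b_p\leftarrow a_{p+1}-u_p,\qquad\text{where } u_p=\frac{a_{p+1}-b_{p-1}}{d(p)}.\tag{11}
$$
Both new values are convex combinations of $a_{p+1}$ and $b_{p-1}$. The coefficients are the transition probabilities of the ring walk, with $a$ and $b$ as its two directions of arrival.

*An estimate.* Suppose that numbers $a,b$ vanish at $*$ and satisfy (11) as equalities, up to errors $\gamma$. We claim that
$$
a_p,\ b_p,\ a_{p+1},\ b_{p-1}\ \text{ differ by }O(\gamma M).\tag{12}
$$
Within a layer, (11) gives $u_{p+1}=u_p+O(\gamma)$ and $a_{p+1}-a_p=(d(p)-1)u_p+O(\gamma)$. Let $U$ be the maximum of $|u_p|$ over all layers. Sum the second relation over a layer attaining $U$:
$$
(2M-1)\,U\le|a_M-a_{-M+1}|+O(\gamma M^2).
$$
The numbers $a_M$ and $b_{-M}$ belong to the same label of the next layer, so they differ by $O(U+\gamma)$. So do $b_{-M}$ and $a_{-M+1}$. For large $M$ we obtain $U=O(\gamma M)$, which proves (12).

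*A travelling front.* Give a step of the walk from variable $i$ to variable $j$ the duration $(i-j)\bmod n$. Let $\varphi(\xi)$ be the expected time to reach $*$ from state $\xi$. By optional stopping for the martingale (7), leaving a layer from its centre takes expected time $\Theta(M^2)$. So a state $\xi_0$ at the label $(0,0)$ has $\varphi(\xi_0)=\Theta(M^4)$. By (12) with $\gamma=n$, the function $\varphi$ changes by $O(M)$ in one step.

Fix a smooth $G:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Let $\psi=c/M^3$, with a small constant $c>0$. Consider the profile
$$
G\big(\psi(\tau_\xi-\varphi(\xi))\big),\tag{13}
$$
where $\tau_\xi$ is the latest visit to the variable of $\xi$. Here the schedule is extended periodically to $\tau\le0$.

Start the frozen run from (13) at $\tau=0$. The messages at each label can be made to sum to zero: if $d(p)=2$ then $a_p=b_p$, and otherwise a unary subproblem takes the difference.

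The duration of a step plus the change in $\varphi$ has mean zero and size $O(M)$. By Taylor's theorem, (13) obeys each update up to an error $O(\psi^2M^2)$. Convex combinations do not amplify errors. So after $\tau$ visits the frozen run is within $O(\tau\psi^2M^2)$ of (13). Up to time $\varphi(\xi_0)$ this is $O(c^2)$, which is at most $1/4$ for small $c$.

*Weights.* The first sweep changes $a,b$ by $O(\psi+\psi^2M^2)=O(\psi)$. Later sweeps do not increase the largest change. So (12) holds at all times with $\gamma=O(\psi)$.

Take $H(\ell,p)=C\ell\psi M$, counting $*$ as layer $M^2$. Pointers inside a layer are mutual, and for them both sides of (8) vanish. For the two pointers leaving layer $\ell$, the right side of (8) is
$$
b_{\ell+1,-1}-b_{\ell,M-1}\qquad\text{or}\qquad a_{\ell,-M+1}-a_{\ell+1,1},
$$
where entries of layer $M^2$ are zero. Both differences are $O(\psi M)$ by (12). So (8) holds for large $C$. Since $H=O(\psi M^3)$, the weights (9) are $O(1)$.

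*Step sizes.* The message at $\xi_0$ falls by at least $1/2$ during the last $O(1/\psi)$ visits before time $\varphi(\xi_0)$. Thus $D_k=\Omega(M^{-3})$ for some $k=\Omega(M^4)$. By Lemma 2.4 the same holds for all earlier sweeps. Take $M=\Theta(\varepsilon^{-1/3})$. ∎

Together, these statements prove the main result.

**Theorem 2.14.** *Under Assumption 2.1, full averaging satisfies the following as $\varepsilon\to0$.*

1. *If $\rho<1$, then $T(\varepsilon)=\Theta(\log(1/\varepsilon))$.*
2. *If $\rho=1$ and the decomposition is not a ring, then $T(\varepsilon)=\Theta(1/\varepsilon)$.*
3. *On a ring, $T(\varepsilon)$ is $\Omega(\varepsilon^{-4/3})$ and $O(\varepsilon^{-2})$.*
4. *If $\rho>1$, then $T_m(\varepsilon_0)=\Omega(m)$ for some $\varepsilon_0>0$, so $T(\varepsilon)=\infty$ for $\varepsilon\le\varepsilon_0$.*

*The messages converge for all compact metric label spaces and all continuous weights if and only if $\rho\le1$. If $\rho>1$, they can cycle for concave piecewise-affine weights on a polytope. This last statement and part 4 hold for every averaging rule.*

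## 3. MAP Inference

We now apply the theorem to Algorithms 2 and 3 of Voráček & Werner (2024), with updates grouped by variable. Updates for different labels of one variable do not interact, so they can be done simultaneously. These algorithms test single pair updates when deciding to stop. The net change of a message in a visit is a sum of boundedly many such updates, so our lower bounds carry over.

### 3.1. Max-Sum Diffusion

For a pairwise model on a connected graph, take one subproblem per node and one per edge. Max-sum diffusion averages a node with each incident edge in a fixed order. This is an averaging rule with $d_i=\deg(i)+1$.

**Theorem 3.1.** *For weights bounded by one, max-sum diffusion stops within $O(\log(1/\varepsilon))$ sweeps on a path and within $O(\varepsilon^{-2})$ sweeps on a cycle, independently of the labels. On these graphs it converges for all continuous weights on compact metric label spaces.*

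*On every other connected graph containing a cycle, and on a tree with ten nodes, it can cycle for concave piecewise-affine weights on a polytope. On these graphs it can also need $\Omega(|L|)$ sweeps at a fixed precision, with finite $L$ and weights bounded by one.*

*Proof.* The incidences of a cycle give a principal submatrix of $\Gamma$ with row sums one. If the graph has any other edge, irreducibility gives $\rho>1$.

For the tree, join three paths of length three at a common end. Assign the values $6,5,4,3,2,1$ to the six incidences of each path, starting from the centre. Multiplication by $\Gamma$ turns each $6$ into $25/4$ and preserves the other entries. So again $\rho>1$. Proposition 2.11 applies in both cases.

Now let all degrees be at most two. Let $\operatorname{dist}(z,z')$ be the largest change of any weight when one argument changes from $z$ to $z'$. At a node $i$ with edges $s,t$, diffusion sets
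$$
\delta_{si}\leftarrow\tfrac12(\theta_i-\delta_{ti}-f_{si}),
$$
with $\delta_{ti}$ omitted at a leaf. The functions $\theta_i$ and $f_{si}$ are 1-Lipschitz for $\operatorname{dist}$. By induction, all edge messages are 2-Lipschitz.

Split each node of degree two into two variables, one per edge. Join them by the weight $\theta_i(z)-3\operatorname{dist}(z,z')$, which replaces the unary weight. By the Lipschitz bounds, both max-marginals of this subproblem are always attained at $z=z'$. Full averaging on the new decomposition therefore reproduces diffusion exactly. The new decomposition is a path or a ring, with weights bounded by 7, so §2.1 applies. ∎

### 3.2. Max-marginal Averaging

Suppose every variable is shared by exactly two subproblems. Then pairwise averaging coincides with full averaging. View the subproblems as vertices and the variables as edges of a connected multigraph.

**Theorem 3.2.** *If this multigraph is a path, part 1 of Theorem 2.14 applies. If it is the star with three edges, part 2 applies. If it is a cycle, part 3 applies. In all other cases, part 4 applies.*

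*Proof.* Row $(s,i)$ of $\Gamma$ does not depend on $s$, so neither does $v_{si}$. Hence $\rho$ is the spectral radius of the $n\times n$ matrix with zero diagonal and off-diagonal entries $|S_i\cap S_j|/2$. Its row sums are one for a cycle and for the three-edge star. Paths were treated after Definition 2.3. Any other connected multigraph properly contains a cycle or a three-edge star, so irreducibility gives $\rho>1$. ∎

## 4. Mid-point Rule as Message Passing

For a constant objective on a compact convex set $K\subset\mathbb R^n$, the mid-point rule moves a point $a\in K$ to the middle of its chord in the current coordinate direction. Voráček & Werner (2024, Proposition 4.1) found a polytope in $\mathbb R^3$ on which this cycles. Once real labels are allowed, their example is itself a run of max-marginal averaging.

**Proposition 4.1.** *Let $h(x)=\max_{b\in K}b^Tx$ and $L=\mathbb R$, with suprema in place of maxima in the max-marginals. Take two subproblems with $\theta_1(x)=-h(x)$ and $\theta_2(x)=-h(-x)$. Start from $\delta_{1i}(z)=a_iz=-\delta_{2i}(z)$ with $a\in K$. Under full averaging the messages stay linear, and their slopes follow the mid-point rule on $K$.*

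*Proof.* Let $[l,u]$ be the range of the $i$th coordinate on the chord through $a$. Since $K$ is compact and convex, the minimax theorem gives
$$
f_{1i}(z)=\min_{b\in K}\ \sup_{(x_j)_{j\ne i}}\Big[\sum_{j\ne i}(a_j-b_j)x_j-b_iz\Big]=-\max\{lz,uz\}.
$$
In the same way, $f_{2i}(z)=\min\{lz,uz\}$. By (2), the new message is $\delta_{1i}(z)=\tfrac12(l+u)z$. ∎

Example 2.2 has this form. Its maximizers are smaller in magnitude than the fixed label, which is why the labels can be confined to $[-1,1]$.

## 5. Conclusion

The finiteness of the label set is essential in the theorem of Voráček and Werner. Already on a triangle with one pendant edge, max-sum diffusion has no iteration bound independent of the labels, and it can cycle on a concave model. For full averaging we determined exactly which decompositions retain convergence, and exactly which retain the rate $O(1/\varepsilon)$.

Several questions remain open. We have not found the exact exponent on rings, nor the true growth of $T_m$ in $m$ when $\rho>1$. For max-sum diffusion with pair updates, our classification does not cover all trees. Finally, our lower bounds need not hold when large subproblems are required to have pairwise weights, as in TRW-S.

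## References

Asgarova, A. Kh. and Ismailov, V. E. On the Diliberto–Straus algorithm for the uniform approximation by a sum of two algebras. arXiv:1603.07073, 2016.

Aumann, G. Über approximative Nomographie II. *Bayer. Akad. Wiss. Math.-Nat. Kl. S.-B.*, 103–109, 1959.

Chazan, D. and Miranker, W. Chaotic relaxation. *Linear Algebra Appl.*, 2:199–222, 1969.

Diliberto, S. P. and Straus, E. G. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.*, 1:195–210, 1951.

Johnson, J. K., Malioutov, D. M., and Willsky, A. S. Lagrangian relaxation for MAP estimation in graphical models. *Allerton Conference*, 2007.

Kolmogorov, V. Convergent tree-reweighted message passing for energy minimization. *IEEE Trans. PAMI*, 28(10):1568–1583, 2006.

Mooij, J. M. and Kappen, H. J. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inf. Theory*, 53(12):4422–4437, 2007.

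Peng, J., Hazan, T., McAllester, D., and Urtasun, R. Convex max-product algorithms for continuous MRFs with applications to protein folding. *ICML*, 2011.

Peres, Y., Schramm, O., Sheffield, S., and Wilson, D. B. Tug-of-war and the infinity Laplacian. *J. Amer. Math. Soc.*, 22:167–210, 2009.

Voráček, V. and Werner, T. Convergence of some convex message passing algorithms to a fixed point. *ICML*, 2024. arXiv:2403.07004.

Wald, Y. and Globerson, A. Tightness results for local consistency relaxations in continuous MRFs. *UAI*, 2014.

Werner, T. A linear programming approach to max-sum problem: A review. *IEEE Trans. PAMI*, 29(7):1165–1179, 2007.
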